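# Robust Exploration against Strong Data Corruption: The Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear MDPs in which an adaptive adversary may rewrite the rewards and transitions of an $\epsilon$-fraction of the episodes. The learner has no exploratory reset distribution, the feature dimension is arbitrary, and the parameters obey only a norm bound $W$. With $A$ actions and horizon $H$, we show that the best achievable optimality gap is
$$\epsilon\cdot A^{\min\{H,\;2\sqrt{\log_A(1/\epsilon)}\}},$$
up to a factor polynomial in $W$, $A$, $H$ and $\log(1/\epsilon)$. For long horizons this is $\epsilon\exp(2\sqrt{\ln A\,\ln(1/\epsilon)})$, and the constant $2$ is exact. A dimension-free gap of $\epsilon^{1-o(1)}$ is therefore possible, while $\epsilon\,\mathrm{polylog}(1/\epsilon)$ is not. The optimal algorithm uses polynomially many episodes but is not computationally efficient. We also give a polynomial-time reduction from robust exploration to robust regression, which with ordinary least squares finds an $\epsilon^{1/2-o(1)}$-optimal policy.

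## 1 Introduction

An agent that must explore is an easy target for data corruption. It spreads its episodes over many possibilities, and an adversary needs to corrupt only the few episodes that find the good one. Richer features offer more possibilities, so one expects robustness to degrade with the feature dimension $d$.

Zhang, Chen, Zhu and Sun (2021) formalized this threat as $\epsilon$-contamination of episodes. Their results and the later ones leave three limitations.

1. **Coverage.** Their dimension-free gaps, of order $\epsilon^{1/2}$ and $\epsilon^{1/4}$, require a reset distribution with a small relative condition number $\kappa$. Such a distribution does the exploring for the learner.
2. **Dimension.** Without resets, their policy cover method has gap $\tilde O(d^2\epsilon^{1/7})$. Later regret bounds give $\mathrm{poly}(d,H)\,\epsilon$ (Wei et al., 2022; Ye et al., 2023). These are vacuous once $d\ge 1/\epsilon$.
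3. **Rate.** Their $\Omega(\epsilon)$ lower bound comes from a three-state MDP, and so does not measure the cost of exploration.

In these analyses the norm bound $W$ is a constant of the regression step, and exploration is paid for through $\kappa$ or $d$. We ask a different question: *if $W$ is held fixed and $d$ is arbitrary, how much room does the MDP leave for an adversary to hide a good policy?*

The answer is as much room as a tree of depth $2\sqrt{\log_A(1/\epsilon)}$. The norm bound allows a policy to be steered into one of $N$ separate regions only at a loss of about $\sqrt N$ in probability per step. Building a tree of depth $k$ therefore costs about $A^{-k^2/4}$ in probability, and the tree matters only while this exceeds roughly $\epsilon$. Theorem 3.1 turns this into a lower bound. Theorem 4.1, our main result, shows that no MDP in the class is substantially worse. Theorem 5.1 gives a computationally efficient variant.

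As a consequence, the open problem of Zhang et al. on dimension-free robustness without resets has a positive answer in linear MDPs. It has a negative answer if only the $Q$-functions are assumed linear (Proposition 3.1).

## 2 Related Work

**RL with corrupted rewards and transitions.** Lykouris et al. (2021) began the study of exploration under corrupted episodes. Wei et al. (2022) and Ye et al. (2023) obtained regret additive in the corruption, with a coefficient that depends on the dimension or eluder dimension. A factor $d$ is necessary for linear bandits with many actions (Bogunovic et al., 2021; see also Liu et al., 2024) and for offline RL (Zhang et al., 2022). Our lower bound uses their idea of corrupting a rarely sampled option. What is new in it is the number of options that fit under a constant norm bound. Recent work also treats tabular Q-learning (Maity and Mitra, 2026) and sparse offline RL under coverage (Tran et al., 2025).

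**Exploration in high dimension.** PC-PG (Agarwal et al., 2020a) handles the class of MDPs that we study, at a cost polynomial in the information gain. Other kernel results rely on spectral decay or smoothness (Vakili, 2024; Hu and Simchi-Levi, 2026). The closest techniques were developed for clean data. Xie et al. (2023) show that bounded coverability suffices for exploration, and we use their potential argument inside Lemma 4.3. Coverability alone cannot give a gap below $\sqrt\epsilon$ (Proposition 3.1). Golowich et al. (2024) efficiently learn linear MDPs with $\ell_1$-bounded parameters, using a number of episodes polylogarithmic in $d$. We borrow action-averaged features from them, and uniformly random continuations from Agarwal et al. (2020b).

**Algorithmic ingredients.** Our first algorithm combines global optimism (Jin et al., 2021) with minimum-distance tests (Yatracos, 1985; Sun et al., 2019). The second uses policy search by dynamic programming (Bagnell et al., 2003) and a disagreement reward in the spirit of Pathak et al. (2019). Its analysis truncates occupancy measures, as in Mhammedi et al. (2023) and Golowich et al. (2024).

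**Robust statistics.** Gaussian mean estimation admits error $\epsilon\,\mathrm{polylog}(1/\epsilon)$ in every dimension (Diakonikolas et al., 2016). We show that exploration falls short of this benchmark, but only by a subpolynomial factor.

## 3 Problem Definitions

An episodic MDP has a finite state space $\mathcal S$, $A\ge2$ actions, horizon $H$, start state $s_1$, transitions $P_h$, and rewards in $[0,1]$ with means $r_h(s,a)$. We write $V^\pi$ for the expected total reward of a policy $\pi$, and $V^*$ for its maximum. Neither $|\mathcal S|$ nor $d$ enters our gap or sample bounds.

**Assumption 3.1 (Norm-bounded linear MDP).** The learner knows $W\ge1$ and features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$. For unknown $\omega_h$ and $\mu_h$,
$$r_h(s,a)=\langle\phi(s,a),\omega_h\rangle,\qquad P_h(s'|s,a)=\langle\phi(s,a),\mu_h(s')\rangle .$$
Moreover $\|\omega_h\|\le W$, and $\mu_h[f]:=\sum_{s'}f(s')\mu_h(s')$ has norm at most $W$ for every $f:\mathcal S\to[-1,1]$.

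**Remark 3.1.** This is the model of Jin et al. (2020) with $W$ in place of $\sqrt d$. It is the model in which PC-PG is analyzed, and so underlies Theorem 6.1 of Zhang et al. (2021). Unlike them, we take the clean rewards to be bounded. Our upper bounds extend to discounted problems, with nonstationary output policies, by truncating at $H=\lceil\ln(1/\epsilon)/(1-\gamma)\rceil$.

**Notation.** For a measure $\xi$ and a function $f$, let $\xi(f)=\sum_s\xi(s)f(s)$. The law of $s_h$ under $\pi$ is $d^\pi_h$. The policy $\pi[t]$ follows $\pi$ before step $t$ and acts uniformly from step $t$ on, so $\pi[1]$ is the uniform policy $\mathrm{unif}$. Let $\psi(s)=\frac1A\sum_a\phi(s,a)$. Let $\mathcal K_t(\cdot|s)$ be the law of $s_{t+2}$ given $s_t=s$ under two uniform actions, and $\mathcal K_tf(s)$ the mean of $f$ under this law. Finally,
$$k_\epsilon:=\min\Big\{H,\ 2\sqrt{\log_A(1/\epsilon)}\Big\}.$$

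### 3.1 The Contamination Model

**Definition 3.1 (Zhang et al., 2021).** The learner runs for $K$ episodes. The adversary knows the MDP, the algorithm and the history. At each step it sees the action and the environment's response, and may substitute any real reward and any next state. It may intervene in at most $\epsilon K$ episodes.

We take $K$ to be fixed in advance and $\epsilon\in(0,1)$ to be known. Our algorithms clip observed rewards to $[0,1]$.

**Theorem 3.1 (Lower bound).** *Let $\epsilon\le1/A$. For every algorithm and every $K$, there are an MDP satisfying Assumption 3.1 with $W=4$ and an adversary that alters only rewards, such that the output $\hat\pi$ satisfies*
$$\mathbb E\big[V^*-V^{\hat\pi}\big]\ \ge\ \tfrac1{16}A^{-5/2}\cdot\epsilon A^{k_\epsilon}.$$

The instance is a leaky tree, in which step $h$ succeeds with probability $A^{-h/2}$ and otherwise leads to a sink. The adversary conceals the one rewarding leaf. Taking $A=2$ and $H=\lceil2\sqrt{\log_2(1/\epsilon)}\rceil$ rules out every guarantee of the form $\epsilon\cdot\mathrm{poly}(W,A,H,\log(1/\epsilon))$.

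Other leak rates show that two natural weaker assumptions do not suffice for a nearly linear gap.

**Proposition 3.1.** *Let $A=2$, $\epsilon\le1/2$ and $H\ge\log_2(4/\epsilon)$. Replace Assumption 3.1 by the requirement that every $Q^\pi_h$ be linear in $\phi$ with a weight of norm at most $\sqrt2$.*

*(a) Every algorithm has expected gap at least $1/8$ on some instance.*

*(b) If we also require the coverability bound $\sum_s\max_\pi d_h^\pi(s)\le2$ for all $h$, every algorithm still has expected gap at least $\sqrt\epsilon/16$ on some instance.*

## 4 The Optimal Robustness of Optimism with Residual Tests

For $w=(w_1,\dots,w_H)$ with all $\|w_h\|\le2W$, let $\pi^w$ be greedy with respect to $\langle\phi,w_h\rangle$. Let $V_h^w(s)$ be $\max_a\langle\phi(s,a),w_h\rangle$ clipped to $[0,1]$, with $V^w_{H+1}=0$. For $\|u\|\le4W$, let $c_u(s,a)$ be $\langle\phi(s,a),u\rangle/(\epsilon W)$ clipped to $[-1,1]$. On an episode with rewards $R_h$, define
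$$Z_{h,w,u}=c_u(s_h,a_h)\Big(\langle\phi(s_h,a_h),w_h\rangle-R_h/H-V^w_{h+1}(s_{h+1})\Big).$$
Maximizing its mean over $u$ measures the Bellman residual in $L^1$, where contamination has an effect linear in $\epsilon$.

> **Algorithm 1: Optimism with Residual Tests**
>
> Set $N=\lceil1/\epsilon\rceil$. For $j=1,\dots,N$:
> 1. Choose $w^j$ to maximize $V_1^w(s_1)$ subject to $\sum_{i<j}\widehat{\mathbb E}_iZ_{h,w,u}\le9W\epsilon N$ for all $h$ and $u$. If no $w$ is feasible, take $w^j=0$. Let $\pi_j=\pi^{w^j}$.
> 2. Collect $M$ episodes, each with $\pi_j[t]$ for a fresh uniform $t\in\{1,\dots,H\}$. Let $\widehat{\mathbb E}_j$ denote the average over this batch.
>
> Return the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_N$.

**Theorem 4.1 (Upper bound).** *Under Assumption 3.1 and $\epsilon$-contamination, Algorithm 1 with $K=O\big(A^2\epsilon^{-5}\ln\frac{2H}{\epsilon\delta}\big)$ episodes guarantees, with probability at least $1-\delta$,*
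$$V^*-V^{\hat\pi}\ \le\ 240\,H^4W^5A^5\ln(6/\epsilon)\cdot\epsilon A^{k_\epsilon}.$$

The proof rests on three lemmas. The first shows that the norm bound forces every two-step kernel to lie under a single measure of small mass. It is an application of the little Grothendieck inequality (see Pisier, 2012).

**Lemma 4.1 (Two-step domination).** *For $t\le H-2$, let $T_t=\sum_s\psi(s)\mu_t(s)^\top$ and $m_t(x)=\|T_t^\top\mu_{t+1}(x)\|$. Then $\|T_t\|_F\le\sqrt2W$, $\sum_xm_t(x)\le2W^2$, and for all states $s,x$,*
$$\mathcal K_t(x|s)=\langle T_t\psi(s),\mu_{t+1}(x)\rangle\le m_t(x).$$

**Remark 4.1 (More than coverability).** Averaging over $s$ gives $\sum_x\max_\pi d_h^\pi(x)\le2A^2W^2$, so a reset distribution with dimension-free $\kappa$ always exists. By Proposition 3.1(b), coverability alone is not enough for our rate. We use the stronger fact that domination holds from every state, however rarely it is reached.

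A *flow* is a sequence of nonnegative measures $\xi_h(s,a)$ whose state marginals satisfy
$$\xi_1(s)\le\mathbf 1\{s=s_1\},\qquad \xi_{h+1}(s')\le\sum_{s,a}\xi_h(s,a)P_h(s'|s,a).$$
It describes a policy that may discard mass. The occupancy measures of any policy form a flow.

**Lemma 4.2 (Backward peeling).** *Fix a step $h$, a function $f:\mathcal S\to[0,1]$, an integer $J\ge1$, and levels $1=v_0\ge v_1\ge\dots\ge v_J>0$. Let $J_h=\min\{J,\lfloor(h-1)/2\rfloor\}$. Define $u_0=f$ and $u_l=\min\{\mathcal K_{h-2l}u_{l-1},v_l\}$ for $1\le l\le J_h$. Every flow satisfies*
$$\xi_h(f)\le\sum_{l=1}^{J_h}A^{2l}\,\xi_{h-2l}\big((\mathcal K_{h-2l}u_{l-1}-v_l)_+\big)+A^{2J}\big(v_J+d_h^{\rm unif}(f)\big).\tag{1}$$
*Also, for every policy $\pi$ and $t=h-2l$,*
$$d_t^\pi(\mathcal K_tu_{l-1})\le d_h^{\pi[t]}(f).\tag{2}$$

The lemma moves an error function backward two steps at a time and cuts off its peaks. By domination, the $l$-th peak is controlled by past data at a cost of $A^{2l}v_{l-1}/v_l$. Making all these costs equal to $A^{2J}$ leaves a remainder $v_J=A^{-J(J-1)}$. This falls below $\epsilon$ at $J\approx\sqrt{\log_A(1/\epsilon)}$, which gives the exponent of Theorem 3.1.

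**Lemma 4.3 (Transfer of $L^1$ errors).** *Fix $h$, policies $\pi_1,\dots,\pi_N$, functions $f_1,\dots,f_N:\mathcal S\to[0,1]$, and $b\ge\max\{1,\epsilon N\}$. Suppose that $\sum_{i\le j}d_h^{\pi_i[t]}(f_j)\le b$ for all $j$ and all $1\le t\le h$. Then*
$$\sum_{j=1}^Nd_h^{\pi_j}(f_j)\le10\,HW^4A^{k_\epsilon+4}\,b\,\ln(eN).$$

## 5 Efficient Robust Exploration via a Disagreement Cover

Step 1 of Algorithm 1 is a nonconvex problem. Our second algorithm needs only convex quadratic programs, which we treat as solved exactly, and a regression routine. We consider two routines that fit labels $Y\in[0,1]$ over $\|w\|\le2W$:

- *least squares*;
- *minimum distance*, which minimizes $\max_{\|u\|\le 4W}\widehat{\mathbb E}[c_u\cdot(\langle\phi,w\rangle-Y)]$.

The algorithm builds a roll-in policy $\rho_h$ for each step. Its subroutine Plan optimizes a return in $[0,1]$ backward in time. At step $h$, Plan collects a batch that rolls in with $\rho_h$, takes a uniform action, and then follows the decisions already fixed. It regresses the return-to-go on $\phi(s_h,a_h)$ and acts greedily at step $h$.

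Exploration is driven by two linear predictors of the next feature vector. The predictor $U$ must fit broad data. The predictor $G$ starts at zero and learns only from places that the algorithm has deliberately visited. A state is rewarded when they disagree.

Given a resolution $p\in(0,1/2)$, set
$$J=\Big\lceil\sqrt{\log_A\tfrac1p}\Big\rceil,\quad \eta=\frac{p^{1/J}}{2A^2},\quad\theta=\frac\eta{4W},\quad n=\Big\lfloor\frac{200W^2}{\theta^2}\Big\rfloor+1,\quad C=\frac{16(J+1)nA^{2J}}\eta .$$

> **Algorithm 2: Disagreement Cover** (all batches have $M$ episodes)
>
> For $t=1,\dots,H$:
> 1. Let $\rho_t$ be the uniform mixture of $\mathrm{unif}$ and the policies $\sigma_{t-2l}[t-2l]$, $1\le l\le J_t$. If $t>H-2$, skip steps 2–4.
> 2. Write $\psi=\psi(s_t)$ and $\psi'=\psi(s_{t+1})$. Collect a batch with $\rho_t$. Let $\mathcal T$ be the set of $U$ with $\|U\|_F\le2W$ whose loss $\widehat{\mathbb E}\|U\psi-\psi'\|^2$ is within $16W^2\bar\epsilon$ of the minimum over this ball, where $\bar\epsilon=3nH^2\epsilon$.
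> 3. Take $U_1\in\mathcal T$ and $G_1=0$. For $i=1,\dots,n$:
>    - Let $E_i=\{s:\|(U_i-G_i)\psi(s)\|>\theta\}$ and $\pi_i=\mathrm{Plan}(\mathbf 1\{s_t\in E_i\})$.
>    - Collect a batch with $\pi_i[t]$, and let $\hat p_i$ be the fraction with $s_t\in E_i$. If $\hat p_i<p$, leave the loop.
>    - Let $\Sigma_i$ and $\Gamma_i$ be the averages of $\psi\psi^\top$ and $\psi'\psi^\top$ over the episodes with $s_t\in E_i$.
>    - Set $G_{i+1}=G_i(I-\Sigma_i)+\Gamma_i$ and $U_{i+1}=\mathrm{Proj}_{\mathcal T}(U_i(I-\Sigma_i)+\Gamma_i)$, projecting in Frobenius norm.
> 4. Let $\sigma_t$ be the uniform mixture of the policies $\pi_i$ found.
>
> Return $\hat\pi=\mathrm{Plan}(\text{total reward}/H)$.

**Theorem 5.1.** *There is an absolute constant $c$ such that the following holds with $\Lambda=\big(WAH\,e^{\sqrt{\ln A\,\ln(1/\epsilon)}}\big)^c$. Under Assumption 3.1 and $\epsilon$-contamination, for suitable $p$ and $M$, Algorithm 2 uses at most $\Lambda\epsilon^{-4}\ln(2/\delta)$ episodes and guarantees, with probability at least $1-\delta$:*

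*(a) $V^*-V^{\hat\pi}\le\Lambda\sqrt\epsilon$ with least squares;*

*(b) $V^*-V^{\hat\pi}\le\Lambda\epsilon$ with minimum distance.*

*Apart from minimum-distance regression, its running time is polynomial in $d$, $A$, $H$ and the number of episodes.*

**Remark 5.1 (Where the computational difficulty lies).** For fixed $W$, $A$ and $H$ we have $\Lambda=\epsilon^{-o(1)}$. Part (a) thus replaces $d^2\epsilon^{1/7}$ by $\epsilon^{1/2-o(1)}$ in polynomial time. The proof uses only the $L^1$ error of the regression routine. Any efficient routine with error nearly linear in the contamination would therefore give an efficient algorithm with gap $\epsilon^{1-o(1)}$.

## 6 Discussions

A norm bound on a linear MDP limits how much there is to explore, and we have determined the resulting price of contamination. Several questions remain.

1. Can the gap $\epsilon^{1-o(1)}$ be reached in polynomial time? We do not know this even for $H=1$.
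2. Both algorithms need an upper bound on $\epsilon$. Is the same rate possible without one?
3. We have not optimized the powers of $W$, $A$ and $H$, or the $\epsilon^{-5}$ episodes of Algorithm 1. What are the right exponents?

# Appendices

Appendix A proves the lower bounds. Appendix B collects the concentration bounds. Appendices C and D prove the results of Sections 4 and 5.

## A Proofs for the Lower-Bound Results

Fix a depth $1\le k\le H$ and $q_1,\dots,q_{k-1}\in(0,1]$. Put $q=\prod_{h<k}q_h$, and $q_h=0$ for $h\ge k$.

The states are a sink $\bot$ and the action strings of length less than $k$. The start state is the empty string. At step $h$, action $a$ leads from a string $x$ of length $h-1$ to $xa$ with probability $q_h$. All other transitions lead to $\bot$. For a string $z=xa$ of length $k$, the MDP $\mathcal M_z$ pays a Bernoulli$(\lambda)$ reward for the pair $(x,a)$ at step $k$, and nothing else.

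**Lemma A.1.** *Suppose $\epsilon A^k\le4q$, and let $\lambda=\epsilon A^k/(4q)$. Every algorithm has expected gap at least $\epsilon A^k/16$ on some $\mathcal M_z$.*

*Proof.* The adversary replaces each nonzero reward by zero while its budget lasts. Give each episode an independent Bernoulli$(\lambda)$ coin, which is the reward if $z$ is played.

Couple all the runs with a reference run in which every reward is zero. Let $N_z$ count the reference episodes that play $z$ and have coin $1$. Every policy avoids the sink through step $k$ with probability $q$, so $\sum_z\mathbb EN_z=\lambda qK$. By Markov's inequality, the average over $z$ of $\Pr(N_z>\epsilon K)$ is at most $\lambda q/(\epsilon A^k)=1/4$.

When $N_z\le\epsilon K$, the attacked run in $\mathcal M_z$ has the same output as the reference run. The values of any one policy in the $A^k$ MDPs sum to $\lambda q$, and each MDP has $V^*=\lambda q$. So the expected value of the output, averaged over $z$, is at most $\lambda q(A^{-k}+1/4)\le3\lambda q/4$. The average gap is at least $\lambda q/4$. ∎

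**Proof of Theorem 3.1.** Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_y$, one for each string $y$ with $1\le|y|\le k$. Set
$$\phi(x,a)=\frac{\mathbf e_0+\mathbf e_{xa}}{\sqrt2},\qquad\phi(\bot,a)=\frac{\mathbf e_0}{\sqrt2}.$$
The tree is a linear MDP whose nonzero parameters are $\omega_k=\sqrt2\lambda\mathbf e_z$ and
$$\mu_h(y)=\sqrt2q_h\mathbf e_y\quad(|y|=h<k),\qquad\mu_h(\bot)=\sqrt2\Big(\mathbf e_0-q_h\sum_{|y|=h}\mathbf e_y\Big).$$
Choose $q_h=A^{-h/2}$ for $h<k$. For $|f|\le1$ we get $\|\mu_h[f]\|^2\le2+8A^hq_h^2\le10$, so $W=4$ is valid. Also $q=A^{-k(k-1)/4}$.

Let $k\le H$ be the largest integer with $k(k+3)\le4\log_A(1/\epsilon)$. Then $k\ge1$ and $\epsilon A^k\le q$. If $k<H$, then $(k+5/2)^2>(k+1)(k+4)>4\log_A(1/\epsilon)$. In either case $k\ge k_\epsilon-5/2$, and Lemma A.1 applies. ∎

**Proof of Proposition 3.1.** In any of these trees, $Q_h^\pi$ vanishes except at the pair that spells the first $h$ letters of $z$. It is therefore linear in the features above, with a weight of norm at most $\sqrt2$.

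For (a), take $q_h=1$ for $h<k$, with $k$ the largest integer such that $\epsilon2^k\le4$. Then $\epsilon2^k>2$.

For (b), take the largest $k$ with $\epsilon4^k\le4$, so that $\epsilon2^k>\sqrt\epsilon$. If $k\ge2$, set $q_1=2^{-k}$ and $q_2=\dots=q_{k-1}=1$. At each step, the sink and the set of strings each contribute at most $1$ to the coverability sum.

Lemma A.1 gives both claims. ∎

## B Concentration under Contamination

The *clean version* of an episode agrees with it up to the adversary's first intervention, keeps the environment's true response at that step, and continues under the same policy without interventions. Given the past, it has the law of an uncorrupted episode. So the clean versions in a batch are i.i.d. given the earlier batches. In total, they differ from the observed episodes in at most $\epsilon K$ places.

**Lemma B.1.** *There is an absolute constant $c_0$ such that, for a clean batch of size $M\ge c_0A^2\epsilon^{-4}\ln(2/\delta')$, each of the following holds with probability at least $1-\delta'$.*

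*(i) The average of a fixed vector statistic of norm at most $1$ is within $\epsilon$ of its mean.*

*(ii) For a fixed $h$, the average of $Z_{h,w,u}$ is within $\epsilon W$ of its mean, simultaneously for all $w,u$. The same is true of $c_u\cdot(\langle\phi,w\rangle-Y)$ for a fixed label $Y\in[0,1]$.*

*Proof.* In (i), the expected deviation is at most $M^{-1/2}$, and McDiarmid's inequality finishes the proof.

For (ii) we use the inequality of Maurer (2016). For $L$-Lipschitz functions $g_i$ on Euclidean space, a class of vector-valued maps $F$, and independent random signs,
$$\mathbb E\sup_F\sum_i\varsigma_i\,g_i(F(x_i))\le\sqrt2L\,\mathbb E\sup_F\sum_{i,k}\varsigma_{ik}F_k(x_i).$$
The two factors of $Z_{h,w,u}$ are bounded by $1$ and $4W$. Hence $Z_{h,w,u}$ is a $\sqrt3$-Lipschitz function of the $A+2$ numbers
$$4\langle\phi(s_h,a_h),u\rangle/\epsilon,\qquad\langle\phi(s_h,a_h),w_h\rangle,\qquad\big(\langle\phi(s_{h+1},a),w_{h+1}\rangle\big)_a .$$
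The Rademacher sum of the first coordinate is at most $16W\sqrt M/\epsilon$, and that of each other coordinate is at most $2W\sqrt M$. By symmetrization, the expected uniform deviation is $O(W(\epsilon^{-1}+A)/\sqrt M)$. McDiarmid's inequality adds $O(W\sqrt{\ln(2/\delta')/M})$. The second class is handled in the same way, without the last $A$ coordinates. ∎

## C Proofs for Section 4

**Proof of Lemma 4.1.** Choosing $f$ to be a sign function in Assumption 3.1 gives $\sum_s|\langle y,\mu_h(s)\rangle|\le W\|y\|$ for every $y$. A standard Gaussian vector $g$ satisfies $\|y\|\le\sqrt2\,\mathbb E|\langle g,y\rangle|$. So for every matrix $B$,
$$\sum_s\|B\mu_h(s)\|\le\sqrt2\,\mathbb E\sum_s|\langle B^\top g,\mu_h(s)\rangle|\le\sqrt2W\,\mathbb E\|B^\top g\|\le\sqrt2W\|B\|_F.$$
With $B=T_t$, this gives
$$\|T_t\|_F^2=\sum_s\langle\psi(s),T_t\mu_t(s)\rangle\le\sqrt2W\|T_t\|_F.$$
With $B=T_t^\top$ and $h=t+1$, it then gives $\sum_xm_t(x)\le2W^2$. Finally,
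$$\mathcal K_t(x|s)=\sum_{s'}\langle\psi(s),\mu_t(s')\rangle\langle\psi(s'),\mu_{t+1}(x)\rangle=\langle\psi(s),T_t^\top\mu_{t+1}(x)\rangle\le m_t(x).\qquad∎$$

**Proof of Lemma 4.2.** The maximum of $A$ nonnegative numbers is at most $A$ times their average. Using this at two consecutive steps gives $\xi_{t+2}(u)\le A^2\xi_t(\mathcal K_tu)$ for $u\ge0$. For $t=h-2l$ we have $\mathcal K_tu_{l-1}=u_l+(\mathcal K_tu_{l-1}-v_l)_+$. Iterating produces the sum in (1) and a remainder $A^{2J_h}\xi_{h-2J_h}(u_{J_h})$.

By induction, $u_l(s)$ is at most the mean of $f(s_h)$ under uniform actions from $s_{h-2l}=s$. This proves (2).

If $J_h=J$, the remainder is at most $A^{2J}v_J$. Otherwise $h-2J_h\in\{1,2\}$, and at these steps $\xi\le A\,d^{\rm unif}$. The remainder is then at most $A^{2J_h+1}d_h^{\rm unif}(f)\le A^{2J}d_h^{\rm unif}(f)$. ∎

**Proof of Lemma 4.3.** The hypothesis with $t=1$ says $d_h^{\rm unif}(f_j)\le b/j$. Thus
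$$\sum_jd_h^{\rm unif}(f_j)\le b\ln(eN).\tag{3}$$
If $k_\epsilon=H$, the lemma follows from $d_h^\pi\le A^Hd_h^{\rm unif}$.

Otherwise let $J=\lceil\sqrt{\log_A(1/\epsilon)}\rceil+1$ and $v_l=v_{l-1}A^{2l-2J}$. Then
$$J\le3H,\qquad 2J\le k_\epsilon+4,\qquad v_J=A^{-J(J-1)}\le\epsilon.$$
Apply Lemma 4.2 to each pair $(d^{\pi_j},f_j)$, and call the resulting functions $u^j_l$.

Fix $l\le J_h$ and put $t=h-2l$. Let $p_i$ be the law of $s_{t+2}$ under $\pi_i[t]$, and let $D_j=m_t+\sum_{i\le j}p_i$. By Lemma 4.1, $p_i\le m_t$. Sums over $x$ below range over the support of $m_t$.

The function $u=u^j_{l-1}$ lies in $[0,v_{l-1}]$. So (2) and the hypothesis give
$$D_j(u^2)\le v_{l-1}D_j(u)\le v_{l-1}(2W^2+b)\le3W^2b\,v_{l-1}.$$
For each state $s$, Cauchy–Schwarz and domination give
$$(\mathcal K_tu(s))^2\le D_j(u^2)\sum_x\frac{\mathcal K_t(x|s)^2}{D_j(x)}\le3W^2b\,v_{l-1}\sum_xm_t(x)\frac{\mathcal K_t(x|s)}{D_j(x)}.$$
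Averaging over $s\sim d_t^{\pi_j}$ replaces $\mathcal K_t(x|s)$ by $p_j(x)$. For each $x$,
$$\sum_j\frac{p_j(x)}{D_j(x)}\le\ln\frac{D_N(x)}{m_t(x)}\le\ln(eN).$$
Therefore
$$\sum_jd_t^{\pi_j}\big((\mathcal K_tu^j_{l-1})^2\big)\le6W^4b\,v_{l-1}\ln(eN).$$

Now use $(y-v)_+\le y^2/(4v)$ and $A^{2l}v_{l-1}/v_l=A^{2J}$. The $l$-th term of (1), summed over $j$, is at most $\frac32A^{2J}W^4b\ln(eN)$. Together with (3) and $Nv_J\le\epsilon N\le b$, this yields
$$\sum_jd_h^{\pi_j}(f_j)\le\big(\tfrac32J+2\big)A^{2J}W^4b\ln(eN)\le10HW^4A^{k_\epsilon+4}b\ln(eN).\qquad∎$$

**Proof of Theorem 4.1.** Choose $M$ by Lemma B.1 with $\delta'=\delta/(NH)$. Assume that (ii) holds in every batch and at every step. Let $\mathbb E_i$ denote the mean under the clean law of batch $i$. Each of the at most $\epsilon NM$ corrupted episodes changes $Z$ by at most $8W$. So for all $j,h,w,u$,
$$\Big|\sum_{i<j}(\widehat{\mathbb E}_i-\mathbb E_i)Z_{h,w,u}\Big|\le9W\epsilon N.\tag{4}$$
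Define the Bellman residual
$$\Delta_h^w(s,a)=\big\langle\phi(s,a),\,w_h-\omega_h/H-\mu_h[V^w_{h+1}]\big\rangle.$$
Its weight vector has norm at most $4W$, and $\mathbb E_iZ_{h,w,u}=\mathbb E_i[c_u\Delta_h^w]$.

*Optimism.* The functions $Q_h^*/H$ have weights $\omega_h/H+\mu_h[V^*_{h+1}/H]$, of norm at most $2W$, and zero residuals. By (4) these weights are always feasible. Hence $V_1^{w^j}(s_1)\ge V^*/H$.

*Small past residuals.* Let $u$ be the weight vector of $\Delta=\Delta_h^{w^j}$. Then $c_u\Delta\ge|\Delta|-\epsilon W$ pointwise. Feasibility of $w^j$ and (4) give
$$\sum_{i<j}\mathbb E_i|\Delta(s_h,a_h)|\le19W\epsilon N.$$
Put $f_{j,h}(s)=\frac1{4WA}\sum_a|\Delta(s,a)|\in[0,1]$. For $t\le h$, the policy $\pi_i[t]$ is used with probability $1/H$ in batch $i$, and it acts uniformly at step $h$. Therefore
$$\sum_{i\le j}d_h^{\pi_i[t]}(f_{j,h})\le\tfrac{19}4H\epsilon N+1\le6H\epsilon N=:b.$$

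*Conclusion.* Let $w=w^j$ and $\pi=\pi_j$. Clipping to $[0,1]$ cannot increase the distance to $V_h^\pi/H$. So with $a=\pi_h(s)$,
$$|V_h^w-V_h^\pi/H|(s)\le|\Delta_h^w(s,a)|+\sum_{s'}P_h(s'|s,a)\,|V_{h+1}^w-V_{h+1}^\pi/H|(s').$$
Unrolling this and using optimism gives $V^*-V^{\pi_j}\le4WAH\sum_hd_h^{\pi_j}(f_{j,h})$. Averaging over $j$ and applying Lemma 4.3 at each step,
$$V^*-V^{\hat\pi}\le4WAH^2\cdot10HW^4A^{k_\epsilon+4}\cdot6H\epsilon\ln(eN).$$
Since $eN\le6/\epsilon$, the theorem follows. ∎

## D Proofs for Section 5

Algorithm 2 uses at most $B=nH^2$ batches. We pad the run to exactly $B$ batches, so at most a fraction $B\epsilon$ of any batch is corrupted. Recall that $\bar\epsilon=3B\epsilon$.

We apply Lemma B.1 at most four times per batch, to statistics fixed before that batch. Take $\delta'=\delta/(4B)$ and assume that all these events hold. Then the observed average of each such statistic of norm at most $1$ is within $\epsilon+2B\epsilon\le\bar\epsilon$ of its clean mean. Matrices carry the Frobenius norm.

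Every regression in Plan has a true weight $w^*$ of norm at most $2W$. We bound its error $\mathbb E|\langle\phi,\hat w-w^*\rangle|$ by a number $\zeta$.

- *Least squares.* Use the statistics $\phi\phi^\top$ and $Y\phi$. Up to a term independent of $w$, the observed loss is uniformly within $8W^2\bar\epsilon$ of the true loss. So the mean squared error is at most $16W^2\bar\epsilon$, and we take $\zeta=4W\sqrt{\bar\epsilon}$.
- *Minimum distance.* Every test average is within $\epsilon W+6WB\epsilon\le7WB\epsilon$ of its mean. So all tests of $\hat w$ have mean at most $14WB\epsilon$. The test $u=\hat w-w^*$ shows that we may take $\zeta=15WB\epsilon=5W\bar\epsilon$.

Throughout, we assume
$$p\ \ge\ 33\,CW^2\bar\epsilon/\theta^2+HCA\zeta.\tag{5}$$
Let $\nu_h=d_h^{\rho_h}$. A flow is *covered through $t$* if $\xi_h(s)\le C\nu_h(s)$ for all $s$ and all $h\le t$.

**Lemma D.1 (Planning).** *If $\xi$ is covered through $t$, then $\pi=\mathrm{Plan}(\mathbf 1\{s_t\in E\})$ satisfies $d_t^\pi(E)\ge\xi_t(E)-HCA\zeta$. If $\xi$ is covered through $H$, then $V^{\hat\pi}\ge\sum_h\xi_h(r_h)-H^2CA\zeta$.*

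*Proof.* The first claim is trivial for $t=1$. Otherwise regard the indicator as a reward at step $t-1$.

In either problem, let $g_h$ be the mean normalized reward, and let $Q_h,V_h\ge0$ be the value functions of the returned policy. The flow inequality gives $\xi_h(g_h)\le\xi_h(Q_h)-\xi_{h+1}(V_{h+1})$. Summing,
$$\sum_h\xi_h(g_h)\le V_1(s_1)+\sum_h\xi_h(Q_h-V_h).$$
Since the policy is greedy, $Q_h(s,a)-V_h(s)\le\sum_{a'}|\langle\phi(s,a'),\hat w_h-w_h^*\rangle|$. By coverage, each term of the last sum is at most $CA\zeta$. In the first problem $\sum_h\xi_h(g_h)\ge\xi_t(E)$. In the second we multiply by $H$. ∎

For the next two lemmas, fix $t\le H-2$ and write $T=T_t$. Under a uniform action, $\mathbb E[\psi'|s_t]=T\psi$. In particular, $\|T\psi(s)\|\le1$ for every $s$.

**Lemma D.2 (Termination).** *We have $T\in\mathcal T$, and every $U\in\mathcal T$ satisfies*
$$\nu_t\{s:\|(U-T)\psi(s)\|>\theta\}\le32W^2\bar\epsilon/\theta^2.$$
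*Moreover, $\hat p_i<p$ for some $i\le n$.*

*Proof.* Use the statistics $\psi\psi^\top$ and $\psi'\psi^\top$. Up to a term independent of $U$, the observed loss is within $8W^2\bar\epsilon$ of $\mathbb E_{\nu_t}\|(U-T)\psi\|^2$, uniformly on the ball. Hence $T\in\mathcal T$, and this expectation is at most $32W^2\bar\epsilon$ on $\mathcal T$. Markov's inequality gives the displayed bound.

Suppose that iteration $i$ makes an update, so that $\hat p_i\ge p$. The statistic $\mathbf 1\{s_t\in E_i\}(\psi'-T\psi)\psi^\top$ has mean zero and norm at most $2$. So $\|\Gamma_i-T\Sigma_i\|_F\le2\bar\epsilon/p$.

Before projection, each error $D\in\{U_i-T,\,G_i-T\}$ is mapped to $D(I-\Sigma_i)+(\Gamma_i-T\Sigma_i)$. Since $0\preceq\Sigma_i\preceq I$,
$$\|D(I-\Sigma_i)\|_F^2\le\|D\|_F^2-\operatorname{tr}(D\Sigma_iD^\top).$$
Every state that contributes to $\Sigma_i$, corrupted or not, lies in $E_i$. So the two traces sum to at least $\theta^2/2$. Projection onto the convex set $\mathcal T$ cannot increase the distance to $T$.

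Let $\Phi_i^2=\|U_i-T\|_F^2+\|G_i-T\|_F^2$, so that $\Phi_1\le5W$. By induction and (5),
$$\Phi_{i+1}\le\sqrt{\Phi_i^2-\theta^2/2}+\frac{2\sqrt2\,\bar\epsilon}p\le\Phi_i-\frac{\theta^2}{20W}+\frac{\theta^2}{40W}.$$
There are therefore at most $200W^2/\theta^2<n$ updates. ∎

**Lemma D.3 (Peaks are covered).** *If $\xi$ is covered through $t$ and $f:\mathcal S\to[0,1]$, then*
$$\xi_t\{s:\mathcal K_tf(s)\ge\eta\}\le2p+\frac{16n}\eta\,d_t^{\sigma_t}(\mathcal K_tf).$$

*Proof.* Let $x$ be the left side, and let $y=\sum_id_t^{\pi_i}(\mathcal K_tf)\le n\,d_t^{\sigma_t}(\mathcal K_tf)$. Suppose $x>2p+16y/\eta$. We show by induction that $\hat p_i\ge x/2>p$ for every $i$, which contradicts Lemma D.2.

Put $w=\mu_{t+1}[f]$. Then $\mathcal K_tf(s)=\langle T\psi(s),w\rangle$, and $\langle\psi(s'),w\rangle\ge0$ for every state $s'$. This nonnegativity and the statistic $\psi'$ give, for each earlier iteration $j$,
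$$\|\Gamma_j^\top w\|\le\frac{d_t^{\pi_j}(\mathcal K_tf)+W\bar\epsilon}{\hat p_j}.$$
We have $G_1=0$ and $G_{j+1}^\top w=(I-\Sigma_j)G_j^\top w+\Gamma_j^\top w$. So the induction hypothesis and (5) give
$$\|G_i^\top w\|\le\frac{2(y+nW\bar\epsilon)}x\le\frac\eta8+\frac{nW\bar\epsilon}p\le\frac\eta4.$$
If $\mathcal K_tf(s)\ge\eta$ and $\|(U_i-T)\psi(s)\|\le\theta$, then
$$\langle(U_i-G_i)\psi(s),w\rangle\ge\eta-\theta W-\eta/4=2\theta W,$$
so $s\in E_i$. By Lemma D.2 and coverage, $\xi_t(E_i)\ge x-32CW^2\bar\epsilon/\theta^2$. Lemma D.1, the statistic $\mathbf 1\{s_t\in E_i\}$ and (5) now give $\hat p_i\ge x-p\ge x/2$. ∎

**Lemma D.4 (Policy cover).** *If $\xi$ is covered through $h-1$, then $\xi_h(f)\le C\nu_h(f)+5A^2p$ for every $f:\mathcal S\to[0,1]$.*

*Proof.* Apply Lemma 4.2 with $v_l=\eta^l$. For $t=h-2l$,
$$(\mathcal K_tu_{l-1}-v_l)_+\le\eta^{l-1}\,\mathbf 1\big\{\mathcal K_t(u_{l-1}/\eta^{l-1})\ge\eta\big\}.$$
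By Lemma D.3 and (2), the $l$-th term of (1) is at most
$$2pA^2(A^2\eta)^{l-1}+\frac{16nA^{2J}}\eta\,d_h^{\sigma_t[t]}(f).$$
Since $A^2\eta\le1/2$, the first parts sum to at most $4A^2p$. Also $A^{2J}v_J\le p$. The policy $\rho_h$ mixes at most $J+1$ policies, so the second parts together with $A^{2J}d_h^{\rm unif}(f)$ sum to at most $C\nu_h(f)$. ∎

**Proof of Theorem 5.1.** Build a flow that follows an optimal Markov policy and, on arrival at each step $h$, discards the mass in excess of $C\nu_h$. This flow is covered through $H$.

Apply Lemma D.4 to the arriving mass, with $f$ the indicator of the states that have an excess. At most $5A^2p$ is discarded per step, so the flow earns at least $V^*-5A^2H^2p$. Lemma D.1 and (5) give
$$V^*-V^{\hat\pi}\le6A^2H^2p.$$

It remains to satisfy (5). Let $X=WAH\,e^{\sqrt{\ln A\,\ln(1/\epsilon)}}\ge2$. For $p\ge\epsilon$, both $p^{-1/J}$ and $A^{J-1}$ are at most $e^{\sqrt{\ln A\,\ln(1/\epsilon)}}$, and $J+1\le A^J$. So $1/\theta$, $n$, $C$ and $B$ are bounded by an absolute power of $X$, uniformly in $p\in[\epsilon,1/2)$.

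For a large enough absolute constant $c'$, condition (5) therefore holds with $p=X^{c'}\sqrt\epsilon$ for least squares, and with $p=X^{c'}\epsilon$ for minimum distance. If this $p$ is at least $1/2$, the claimed gap exceeds $H$ for $c$ large enough, and there is nothing to prove. The number of episodes is $BM$, which is at most $\Lambda\epsilon^{-4}\ln(2/\delta)$ for large enough $c$. Outside the regression routine, the algorithm performs only matrix arithmetic and convex quadratic programming in $O(d^2)$ variables. ∎
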